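# Estimation of the spectral measure of regularly varying stationary sequences: the exact range of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu proved that a group-maximum estimator of the spectral measure is asymptotically normal for independent observations, at a rate below $N^{1/3}$. We show that, when the groups are drawn at random, the same statistic is asymptotically normal for every strongly mixing sequence under the same marginal condition. The mixing may be arbitrarily slow, and no condition is put on the clustering of extremes. For each bound on the mixing coefficients we determine exactly which rates are possible, and we prove that no estimator admits any other. The size and the number of the groups can be chosen from the data. This choice adapts to the actual dependence as far as any procedure can, up to an arbitrarily slowly growing factor.

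*AMS Classifications:* 62G32, 62G20, 62M09, 60G70.

*Key words and phrases:* regular variation, spectral measure, strong mixing, optimal rate of convergence, adaptive estimation.

## 1 Introduction

Write a random vector of $\mathbb R^d$ as $\xi=R\Theta$, where $R=\|\xi\|$ and $\Theta$ lies on the unit sphere $S$. Its law is regularly varying, with tail index $\alpha>0$ and spectral measure $\sigma$, when

$$\mathbf P\{\Theta\in A,\ R>x\}=(\sigma(A)+o(1))\,x^{-\alpha}L(x),\qquad x\to\infty, \tag{1.1}$$

for a slowly varying $L$ and all Borel sets $A$ with $\sigma(\partial A)=0$. We fix such a set $B$ and suppose that $b=\sigma(B)/\sigma(S)$ lies in $(0,1)$. The problem is to estimate $b$ from observations $\xi_1,\dots,\xi_N$.

The method of Davydov, Paulauskas and Račkauskas [7] forms $n$ groups of $m$ observations and keeps the direction $\theta_{m,i}$ of the longest vector of the $i$-th group. The estimator and its studentized error are

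$$\hat\sigma_N(B)=\frac1n\sum_{i=1}^n\mathbf 1_B(\theta_{m,i}),\qquad T_N=\frac{\sqrt n\,(\hat\sigma_N(B)-b)}{\big(\hat\sigma_N(B)(1-\hat\sigma_N(B))\big)^{1/2}}, \tag{1.2}$$

with $T_N=0$ if the denominator vanishes. Liu studied $T_N$ under the assumption that, for some $\beta>\alpha$ and all $A$ as above,

$$\mathbf P\{\Theta\in A,\ R>x\}=\sigma(A)x^{-\alpha}+c_Ax^{-\beta}+o(x^{-\beta}). \tag{1.3}$$

Put $\zeta=(\beta-\alpha)/\alpha$.

**Theorem A** ([16, Th. 3.2]; see [6] for convex cones). *Let the observations be i.i.d. and satisfy (1.3), and let the groups be disjoint. Put $\zeta_0=\min(\zeta,1)$. If $n=N^{2\zeta_0/(1+2\zeta_0)-\varepsilon}$ and $m=N^{1/(1+2\zeta_0)+\varepsilon}$ with a small $\varepsilon>0$, then $T_N\Rightarrow\mathcal N(0,1)$.*

Theorem 3.1 of [16] treats the total mass $\sigma(S)$. It requires $\beta>\alpha+1$ and gives a rate below $N^{1/4}$.

For independent data, threshold methods reach the order $N^{\zeta/(1+2\zeta)}$, whose optimality for tail parameters goes back to Hall and Welsh [13]. Multivariate developments include rank-based limit theorems [10], bias correction under third-order conditions [11] and minimax bounds in factor models [24].

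For time series, the closest results are the limit theorems of Drees [8], Rootzén [23], Davis and Mikosch [5], and Drees and Rootzén [9]; see the book [14]. Besides a mixing rate, they restrict the joint law of the extremes, typically through an anticlustering condition or a moment bound on cluster sizes. Such conditions do not follow from mixing. They exclude, for instance, Metropolis chains with extremal index zero [22]. We know of no earlier determination of the best rate when they are dropped.

Here we assume only a bound on the mixing coefficients. A *profile* is a nonincreasing sequence $a=(a_k)_{k\ge0}$ with $a_0=1$ and $a_k\to0$. The sequence $(\xi_t)_{t\in\mathbb Z}$ is stationary and satisfies

$$|\mathbf P(A\cap A')-\mathbf P(A)\mathbf P(A')|\le a_k,\qquad k\ge1, \tag{1.4}$$

for all events $A$ determined by $(\xi_t)_{t\le0}$ and $A'$ determined by $(\xi_t)_{t\ge k}$.

To break ties, attach to the observations i.i.d. uniform labels $V_t$, independent of $(\xi_t)$. Of two vectors with equal norms, the one with the smaller label counts as longer. Let

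$$G(x)=\mathbf P\{R>x\},\qquad U_t=G(R_t)+V_t\,\big(G(R_t-)-G(R_t)\big).$$

Then $U_t$ is uniform on $(0,1)$. Our marginal condition is

$$|H(u)-bu|\le Cu^{1+\zeta}\quad(0\le u\le1),\qquad\text{where } H(u)=\mathbf P\{U_t\le u,\ \Theta_t\in B\}. \tag{1.5}$$

Relation (1.3) implies (1.5) for some $C$. Indeed, $H(u)-bu$ is affine on each interval $[G(x),G(x-)]$ and is $O(x^{-\beta})$ at its endpoints, which are both of order $x^{-\alpha}$.

Fix $B$, $\zeta>0$ and $C\ge4$. We denote by $\mathcal P(a)$ the class of stationary sequences satisfying (1.1), (1.4), (1.5) and $1/C\le b\le1-1/C$. The letter $K$ stands for constants depending only on $\zeta$ and $C$.

**Example 1.** Groups of consecutive observations cannot be used. Let $\xi_t=(X_t,X_{t-1}/2)$ with i.i.d. Pareto variables $X_t$. The spectral measure charges both $(1,0)$ and $(0,1)$. But each long vector near the second axis follows one about twice as long near the first axis. So $\theta_{m,i}\to(1,0)$ in probability, and the estimator is inconsistent.

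We therefore change the sampling. **Each group consists of $m$ observations drawn uniformly from the sample, all $nm$ draws being independent.** The formulas (1.2) are unchanged. The rate is described by

$$D_N(u)=\inf_{q\ge1}\Big\{\Big(\frac1N\sum_{k=0}^{q-1}u\wedge a_k\Big)^{1/2}+a_q\Big\},\qquad \psi_N=\min_{m\ge2}\big\{m^{-\zeta}+mD_N(1/m)\big\}. \tag{1.6}$$

Let $m_N$ attain the minimum. Since $D_N(u)\to0$ for fixed $u$, we have $\psi_N\to0$ and $m_N\to\infty$.

Our main result, Theorem 3.2, concerns $m=m_N$ and $n\to\infty$. It states that $T_N\Rightarrow\mathcal N(0,1)$ throughout $\mathcal P(a)$ **if and only if $\sqrt n\,\psi_N\to0$**. When this condition fails, no estimator at all has a nondegenerate centred normal limit at the rate $\sqrt n$ throughout the class.

**Example 2.** Only the values of $q$ with $a_q\le u$ matter for $\psi_N$. For these, direct summation gives the following orders.

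| $a_k$, $k\ge1$ | $\sum_{k<q}u\wedge a_k$ | $1/\psi_N$ |
|---|---|---|
| $0$ | $u$ | $N^{\zeta/(1+2\zeta)}$ |
| $r^k$, $0<r<1$ | $u\log(1/u)$ | $(N/\log N)^{\zeta/(1+2\zeta)}$ |
| $k^{-p}$, $p>1$ | $u^{1-1/p}$ | $N^{\zeta/(1+2\zeta+1/p)}$ |
| $k^{-1}$ | $1+\log(qu)$ | $(N/\log N)^{\zeta/(2+2\zeta)}$ |
| $k^{-p}$, $0<p<1$ | $q^{1-p}$ | $N^{p\zeta/((1+p)(1+\zeta))}$ |

The first line is the classical rate. It removes both the truncation of $\zeta$ and the $\varepsilon$ from Theorem A. The other lines give the exact cost of dependence.

Section 2 establishes consistency and the optimal order of the error. Section 3 contains the limit theorems. The longer proofs are collected in Section 4.

## 2 The consistency of estimators

Let $\Theta_{(i)}$ be the direction of the $i$-th longest observation. Given the labelled sample, $n\hat\sigma_N(B)$ is binomial with parameters $n$ and

$$\bar b_m=\sum_{i=1}^N\Big[\Big(1-\frac{i-1}N\Big)^m-\Big(1-\frac iN\Big)^m\Big]\mathbf 1_B(\Theta_{(i)}).$$

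This is itself an estimator of $b$. Shuffling the data, and averaging over all groups, were used for univariate block maxima in [19] and [20].

We begin with two auxiliary results. For $m\ge2$ put

$$\hat F(u)=\frac1N\sum_{t=1}^N\mathbf 1\{U_t\le u\},\qquad \hat H(u)=\frac1N\sum_{t=1}^N\mathbf 1\{U_t\le u,\ \Theta_t\in B\},$$

$$g_m(u)=m(m-1)(1-u)^{m-2},\qquad Z_m=\int_0^1g_m(u)\big(|\hat F(u)-u|+|\hat H(u)-H(u)|\big)\,du.$$

Note that $\int_0^1g_m=m$ and $\int_0^1ug_m(u)\,du=1$. The function $D_N$ is nondecreasing and concave, and $D_N(\lambda u)\le\sqrt\lambda\,D_N(u)$ for $\lambda\ge1$. In particular,

$$l\,D_N(1/l)\le (l/m)^{1/2}\,mD_N(1/m),\qquad 0<l\le m. \tag{2.1}$$

**Lemma 2.1.** *Assume (1.4), and let $X_t=\mathbf 1_A(\xi_t,V_t)$ with $\mathbf EX_t\le u$. Then*
$$\mathbf E\Big|\frac1N\sum_{t=1}^NX_t-\mathbf EX_1\Big|\le3D_N(u).$$

This lemma is proved in Section 4.

**Proposition 2.2.** *Assume (1.5) and put $C_1=C\,\Gamma(2+\zeta)$. For $m\ge2$,*
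$$|\bar b_m-b|\le C_1m^{-\zeta}+Z_m.$$
*Under (1.4), $\mathbf EZ_m\le6mD_N(1/m)$.*

*Proof.* Let $\phi(s)=m(1-s)^{m-1}=\int_s^1g_m$, and let $U_{(1)}\le\dots\le U_{(N)}$ be the ordered $U_t$. Then

$$\bar b_m=\int_0^1\phi(s)\mathbf 1_B(\Theta_{(\lceil Ns\rceil)})\,ds,\qquad \int_0^1g_m\hat H=\int_0^1\phi(U_{(\lceil Ns\rceil)})\mathbf 1_B(\Theta_{(\lceil Ns\rceil)})\,ds.$$

Since $U_{(\lceil Ns\rceil)}\le u$ exactly when $s\le\hat F(u)$, these two numbers differ by at most

$$\int_0^1\!\!\int_0^1g_m(u)\,\big|\mathbf 1\{s\le u\}-\mathbf 1\{s\le\hat F(u)\}\big|\,du\,ds=\int_0^1g_m(u)|\hat F(u)-u|\,du.$$

By (1.5) and the convexity of $\log\Gamma$,

$$\Big|\int_0^1g_mH-b\Big|\le C\int_0^1g_m(u)u^{1+\zeta}du=C_1\frac{\Gamma(m+1)}{\Gamma(m+1+\zeta)}\le C_1m^{-\zeta}. \tag{2.2}$$

This proves the first claim. The second follows from Lemma 2.1 and Jensen's inequality, because $g_m/m$ is a probability density with mean $1/m$. ∎

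**Remark 1.** For i.i.d. data in disjoint groups, $\mathbf P\{\theta_{m,i}\in B\}=\int g_mH$. So (2.2) shows that, for the original grouping, Theorem A holds whenever $n\to\infty$ and $\sqrt n\,m^{-\zeta}\to0$.

The choice $m_N$ depends on the profile, but a point estimate can be obtained without knowing it. Let $I_j$ be the closed interval with centre $\bar b_{2^j}$ and radius $(C_1+1)2^{-j\zeta}$. Let $b_N^*$ be the midpoint of the last nonempty set among $I_1\cap\dots\cap I_j$, $1\le j\le N$. This is the rule of Lepski [15] and of Goldenshluger and Nemirovski [12], with the roles of bias and noise exchanged.

**Theorem 2.3.** *(a) For every stationary ergodic sequence satisfying (1.5), $b_N^*\to b$ almost surely.*

*(b) For every profile $a$, all large $N$ and every sequence in $\mathcal P(a)$,*
$$\mathbf E|\bar b_{m_N}-b|\le K\psi_N,\qquad \mathbf E|b_N^*-b|\le K\psi_N.$$

*Proof.* Suppose that $j\le N$ and that $Z_{2^i}\le2^{-i\zeta}$ for $1\le i\le j$. By Proposition 2.2, $b\in I_1\cap\dots\cap I_j$. Hence $b_N^*\in I_j$ and

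$$|b_N^*-b|\le2(C_1+1)2^{-j\zeta}. \tag{2.3}$$

For $j=0$ this bound always holds, since $b_N^*\in I_1$. For fixed $m$, the ergodic theorem and dominated convergence give $Z_m\to0$ almost surely. This proves (a).

The first bound in (b) is contained in Proposition 2.2. For the second, let $j^*=\lfloor\log_2m_N\rfloor$. Since $\psi_N\ge(m_N/N)^{1/2}$, we have $j^*\le N$ for large $N$. Split according to the first $i\le j^*$, if any, with $Z_{2^i}>2^{-i\zeta}$. By (2.3) and Markov's inequality,

$$\mathbf E|b_N^*-b|\le K2^{-j^*\zeta}+K\sum_{i\le j^*}2^{-i\zeta}\,\mathbf P\{Z_{2^i}>2^{-i\zeta}\}\le Km_N^{-\zeta}+K\sum_{i\le j^*}\mathbf EZ_{2^i}.$$

By Proposition 2.2 and (2.1), the last sum is at most $Km_ND_N(1/m_N)$. ∎

The order $\psi_N$ is optimal for every profile, with no regularity assumption on $(a_k)$. Here and below, estimators may be randomized and may depend on $\alpha$, $\zeta$, $C$ and $a$.

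**Theorem 2.4.** *There is $c_0=c_0(\zeta)>0$ such that, for every profile $a$ and all estimators $\hat b_N$,*
$$\liminf_{N\to\infty}\ \sup_{\mathcal P(a)}\mathbf P\{|\hat b_N-b|\ge c_0\psi_N\}\ge\tfrac13.$$
*Moreover, $\limsup_N\mathbf P\{|\hat b_N-b|\ge c_0\psi_N\}\ge\frac13$ for some fixed sequence in $\mathcal P(a)$.*

The proof is deferred to Section 4.

## 3 The asymptotic normality of estimators

We start with the total mass, taking $\alpha$ as known, as in [16]. Let $\hat\pi$ be the proportion of groups in which no norm exceeds $m^{1/\alpha}$, and put
$$\widehat{\sigma(S)}_N=m(1-\hat\pi^{1/m}).$$

**Theorem 3.1.** *Let a stationary sequence satisfy (1.4) and $G(x)=\sigma(S)x^{-\alpha}+O(x^{-\beta})$, where $\beta>\alpha$ and $\sigma(S)>0$. If $m=m_N$, $n\to\infty$ and $\sqrt n\,\psi_N\to0$, then*
$$\Big(\frac{n\hat\pi}{1-\hat\pi}\Big)^{1/2}\big(\widehat{\sigma(S)}_N-\sigma(S)\big)\Rightarrow\mathcal N(0,1).$$
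*If $\sqrt n\,\psi_N\not\to0$, no estimator of $\sigma(S)$ has a nondegenerate centred normal limit at the rate $\sqrt n$ for all such sequences.*

We now state the main result.

**Theorem 3.2.** *Let $a$ be any profile, let $m=m_N$ and let $n=n_N\to\infty$. With $\Phi$ the standard normal distribution function,*

$$\sup_{\mathcal P(a)}\ \sup_x\,|\mathbf P\{T_N\le x\}-\Phi(x)|\le K\big(n^{-1/2}+\sqrt n\,\psi_N\big). \tag{3.1}$$

*Furthermore, the following are equivalent.*

*(i) $\sqrt n\,\psi_N\to0$.*

*(ii) $T_N\Rightarrow\mathcal N(0,1)$ for every sequence in $\mathcal P(a)$.*

*(iii) There are estimators $\hat b_N$ such that, for every sequence in $\mathcal P(a)$, $\sqrt n(\hat b_N-b)\Rightarrow\mathcal N(0,\tau^2)$ with some $\tau>0$ that may depend on the sequence.*

**Remark 2.** Under (i), the Gaussian fluctuation comes from the drawing of the groups, and $\bar b_{m_N}$ is the more accurate point estimate. The implication (iii) ⇒ (i) shows that such a loss is unavoidable. A nondegenerate centred normal limit on the whole class always costs a factor tending to infinity, although this factor may grow arbitrarily slowly.

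The rate $\psi_N$ corresponds to the worst dependence allowed by $a$. We now choose $m$ and $n$ from the data, so as to gain from weaker dependence. Put

$$\eta=\eta_N=\min_{q\ge1}\Big(\frac qN+a_q\Big),\qquad \varphi_N=\eta_N^{\zeta/(1+\zeta)},$$

and let $q$ attain the minimum. We have $1/N\le\eta\to0$, and we shall see that $\varphi_N\le2\psi_N$ for large $N$.

Take $J=\lfloor N/q\rfloor$ consecutive batches of $q$ time points. For a sequence $X=(X_t)$ of zeros and ones, let $Y_j$ be its sum over the $j$-th batch, divided by $N$, and let $\bar Y$ be the mean of the $Y_j$. As in Carlstein's subseries method [3], set

$$\mathsf s(X)=\Big(\sum_{j=1}^J(Y_j-\bar Y)^2\Big)^{1/2}.$$

Let $X_t^u$ indicate that $\xi_t$ is among the $\lceil Nu\rceil$ longest observations. Define

$$\hat v(u)=\mathsf s\big((X^u_t)\big)+\mathsf s\big((X^u_t\mathbf 1_B(\Theta_t))\big),\qquad \hat e_m=\int_0^1g_m\hat v.$$

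Let $\mathcal M$ be the set of powers of $2$ in $[2,\eta^{-1/(1+\zeta)}]$, and let $\hat m\in\mathcal M$ minimize

$$\hat\rho(m)=m^{-\zeta}+\sum_{l\in\mathcal M,\ l\le m}\hat e_l.$$

Finally, fix $\kappa_N\to\infty$ with $\kappa_N\psi_N\to0$, and put $\hat n=\lceil(\kappa_N\hat\rho(\hat m))^{-2}\rceil$. Neither $\alpha$ nor $C$ is used.

**Theorem 3.3.** *Let $a'\le a$ be a second profile, and let $\psi'_N$ be its rate (1.6).*

*(a) With $m=\hat m$ and $n=\hat n$, we have $T_N\Rightarrow\mathcal N(0,1)$ uniformly on $\mathcal P(a)$. Uniformly on $\mathcal P(a')$,*
$$\hat n^{-1/2}=O_{\mathbf P}\big(\kappa_N(\psi'_N+\varphi_N)\big).$$

*(b) Let $\hat b_N$ and $\hat s_N>0$ be any statistics with $(\hat b_N-b)/\hat s_N\Rightarrow\mathcal N(0,1)$ uniformly on $\mathcal P(a)$. Then, for some $c_1=c_1(\zeta)>0$,*
$$\liminf_{N\to\infty}\ \sup_{\mathcal P(a')}\mathbf P\{\hat s_N\ge c_1(\psi'_N+\varphi_N)\}\ge\tfrac14.$$

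**Remark 3.** For $a_k=k^{-p}$, $\varphi_N$ is of order $N^{-p\zeta/((1+p)(1+\zeta))}$. It is $O(N^{-\zeta/(1+2\zeta)})$ exactly when

$$p\ge1+\frac1\zeta=\frac\beta{\beta-\alpha}.$$

In this range, a normal limit valid uniformly on $\mathcal P(a)$ costs nothing in rate when the data happen to be independent. Below this threshold, every such procedure loses a power of $N$ on independent data.

The three theorems are proved in the next section.

## 4 Proofs

*Preliminary remarks.* Let $\mathcal F_t$ be generated by $(\xi_s,V_s)$, $s\le t$. Integration over level sets extends (1.4) to covariances of $[0,1]$-valued variables. Integrating out the labels then shows that it holds for the labelled sequence. So if $X\in[0,h]$ depends only on times $t\ge k$,

$$\mathbf E|\mathbf E(X\mid\mathcal F_0)-\mathbf EX|\le2ha_k. \tag{4.1}$$

We use a standard decomposition; compare Rio [21]. Let $(X_t)$ be centred, stationary and adapted to a stationary filtration $(\mathcal G_t)$. The numbers $\gamma_k=\mathbf E|\mathbf E(X_k\mid\mathcal G_0)|$ are nonincreasing. Put $X'_t=X_t-\mathbf E(X_t\mid\mathcal G_{t-q})$. These variables are orthogonal at lags $k\ge q$.

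If $X_t$ takes values in an interval of length $1$, then $|X_0'|\le1$. Hence $|\mathbf EX'_0X'_k|\le\gamma_k+\gamma_q\le2\gamma_k$ for $0\le k<q$, and

$$\mathbf E\Big|\sum_{t=1}^NX_t\Big|\le2\Big(N\sum_{k<q}\gamma_k\Big)^{1/2}+N\gamma_q. \tag{4.2}$$

In general, the choice $q=2$ and the bound $\mathbf E(X'_t)^2\le\mathbf EX_t^2$ give

$$\mathbf E\Big|\sum_{t=1}^JX_t\Big|\le(3J\,\mathbf EX_1^2)^{1/2}+J\gamma_2. \tag{4.3}$$

Next, the Kullback–Leibler divergence of the Bernoulli law with parameter $b'$ from that with parameter $b$ is at most $(b'-b)^2/(b(1-b))$. By Pinsker's inequality, the binomial laws with parameters $(n,\bar b_m)$ and $(n,b)$ are therefore within $K\sqrt n\,|\bar b_m-b|$ in total variation.

The theorem of Bentkus and Götze [2] concerns Student's statistic for $n$ i.i.d. centred variables $X$. It bounds the uniform distance of its distribution function from $\Phi$ by an absolute constant times $n^{-1/2}\mathbf E|X|^3/(\mathbf EX^2)^{3/2}$. Consequently, even when $m$ and $n$ depend on the sample,

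$$\sup_x|\mathbf P\{T_N\le x\mid\text{sample}\}-\Phi(x)|\le K\big(n^{-1/2}+\sqrt n\,|\bar b_m-b|\big). \tag{4.4}$$

The lower bounds use the infinite-source Poisson model [4]. Take summable weights $w_{j,\ell}\ge0$, $j,\ell\ge1$. Independently for each $j$, $\ell$ and $s\in\mathbb Z$, create a Poisson number, with mean $w_{j,\ell}/\ell$, of *episodes* of type $j$ covering the times $s,\dots,s+\ell-1$. Episodes may carry independent marks, with laws depending on $(j,\ell)$. Let $\xi_t$ be a fixed function of the episodes covering $t$ and of the $t$-th term of an auxiliary i.i.d. sequence. Then $(\xi_t)$ is stationary, and (1.4) holds provided that

$$2\sum_j\sum_{\ell>k}w_{j,\ell}\le a_k,\qquad k\ge1. \tag{4.5}$$

To see this, note that $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge k}$ share only the episodes covering both $0$ and $k$. Their mean number is at most the double sum in (4.5). Recompute $(\xi_t)_{t\ge k}$ from an independent copy of these episodes. The result has the same law and is independent of the past. It differs from the original with probability at most $a_k$.

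Throughout, $c=5^{-\zeta}/16$, and $e_+$, $e_-$ are interior points of $B$ and of its complement, respectively.

*Proof of Lemma 2.1.* Apply (4.2) to $X_t-\mathbf EX_t$. By (4.1) and the bound $\mathbf E|X_t-\mathbf EX_t|\le2u$, we have $\gamma_k\le2(u\wedge a_k)$. Divide by $N$ and take the infimum over $q$. ∎

*Proof of Theorem 2.4.* We combine two-point comparisons at many scales, as is usual for individual lower bounds [1].

**Step 1: one scale.** For $0<u<1$ put

$$\bar a_k(u)=(u\wedge a_k)\,\mathbf 1\{a_k>u^{1+\zeta}\},\qquad \Lambda(u)=\sum_{k\ge0}\bar a_k(u).$$

Let $q(u)$ be the number of nonzero terms. Then $\Lambda(u)\ge q(u)u^{1+\zeta}$. Taking $m=\lceil1/u\rceil$ and $q=q(u)$ in (1.6) gives

$$\psi_N\le3u^\zeta+\frac2u\Big(\frac{\Lambda(u)}N\Big)^{1/2}.$$

Thus $Nu^{2+2\zeta}\le\Lambda(u)$ when $u^\zeta=\psi_N/5$. Also $\Lambda(u/\lambda)\ge\Lambda(u)/\lambda$ for $\lambda\ge1$. Hence, for large $N$,

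$$\frac{Nu^{2+2\zeta}}{\Lambda(u)}\le\lambda^{-1-2\zeta}\qquad\text{if } u=\lambda^{-1}(\psi_N/5)^{1/\zeta},\ \lambda\ge1. \tag{4.6}$$

**Step 2: a family of sequences.** Let numbers $\lambda_j\ge1$ be given. In any prescribed infinite set of integers we can choose $N_1<N_2<\cdots$ so that (4.6) applies and the numbers $u_j=\lambda_j^{-1}(\psi_{N_j}/5)^{1/\zeta}$ satisfy

$$u_1\le\tfrac12,\qquad u_{j+1}\le\tfrac12u_j^{1+\zeta},\qquad u_{j+1}^\zeta\le\tfrac12u_j^\zeta,\qquad N_ju_{j+1}\le1/j.$$

Define

$$w_{j,\ell}=\tfrac14\big(\bar a_{\ell-1}(u_j)-\bar a_\ell(u_j)\big),\qquad h_{j,\ell}=c\,\ell\,u_j^{1+\zeta}/\Lambda(u_j).$$

If $w_{j,\ell}>0$, then $\ell\le q(u_j)$ and so $h_{j,\ell}\le c$. Summation by parts gives

$$\sum_\ell w_{j,\ell}=\frac{u_j}4,\qquad \sum_\ell\ell\,w_{j,\ell}=\frac{\Lambda(u_j)}4,\qquad \frac{\sum_\ell w_{j,\ell}h_{j,\ell}}{\sum_\ell w_{j,\ell}}=cu_j^\zeta. \tag{4.7}$$

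The left side of (4.5) equals $\frac12\sum_j\bar a_k(u_j)$. If it is nonzero, let $j$ be the first index with $a_k>u_j^{1+\zeta}$. The sum is then at most $a_k+2u_{j+1}\le2a_k$. So (4.5) holds.

For $\omega\in\{0,1\}^{\mathbb N}$ put
$$b_j=\tfrac12+c\sum_{i\le j}\omega_iu_i^\zeta,\qquad b(\omega)=\lim_jb_j.$$
An episode of type $j$ and length $\ell$ is marked $e_+$ with probability $b_{j-1}+\omega_jh_{j,\ell}\in[\frac12,\frac34]$, and $e_-$ otherwise.

Let $j(t)$ be the largest type covering $t$, or $0$ if there is none. Put $y_j=\mathbf P\{j(t)\ge j\}$. Then $y_0=1$ and

$$y_j=1-\exp\Big(-\frac14\sum_{i\ge j}u_i\Big)\in[u_j/5,\ u_j/2],\qquad j\ge1.$$

Using the auxiliary variable at time $t$, draw $U_t$ uniformly from $(y_{j(t)+1},y_{j(t)})$. Independently, let $\Theta_t$ be the mark of a uniformly chosen episode of type $j(t)$ covering $t$. If $j(t)=0$, let $\Theta_t$ be uniform on $\{e_+,e_-\}$. Put $\xi_t=U_t^{-1/\alpha}\Theta_t$, and call the law of this sequence $\mathbf P_\omega$.

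The variable $U_t$ is uniform on $(0,1)$. Given $j(t)=j\ge1$, the chosen episode has length $\ell$ with probability proportional to $w_{j,\ell}$. By (4.7),
$$\mathbf P_\omega\{\Theta_t\in B\mid U_t=u\}=b_j\qquad\text{for } y_{j+1}<u<y_j,\ j\ge0.$$
For these $u$ we have $|b_j-b(\omega)|\le2cu_{j+1}^\zeta\le2c(5u)^\zeta\le u^\zeta$. Hence $\mathbf P_\omega\in\mathcal P(a)$, with $b=b(\omega)$.

**Step 3: changing one coordinate.** Let $\omega^0$ and $\omega^1$ be obtained from $\omega$ by setting its $j$-th coordinate to $0$ and to $1$. Then

$$b(\omega^1)-b(\omega^0)=\tfrac c5\,\lambda_j^{-\zeta}\,\psi_{N_j}. \tag{4.8}$$

The two constructions differ only in the marks of types $\ge j$. An episode of type $>j$ meets $\{1,\dots,N_j\}$ with probability at most $N_jy_{j+1}\le1/j$. The marked episodes of type $j$ meeting this set have laws with Kullback–Leibler divergence at most

$$\frac{16}3\sum_\ell(N_j+\ell)\frac{w_{j,\ell}}\ell h_{j,\ell}^2\le\frac43c^2\Big(\frac{N_ju_j^{2+2\zeta}}{\Lambda(u_j)}+u_j\Big).$$

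By (4.6) and Pinsker's inequality, the two laws of $(\xi_1,\dots,\xi_{N_j})$ are at total variation distance at most

$$c\,\lambda_j^{-1/2-\zeta}+\sqrt{u_j}+1/j. \tag{4.9}$$

**Step 4: conclusion.** Take $\lambda_j=1$ and $c_0=c/10$. By (4.8) and (4.9), for large $j$ the probabilities of $\{|\hat b_{N_j}-b|\ge c_0\psi_{N_j}\}$ under $\omega^0$ and $\omega^1$ add up to at least $2/3$. So the average of this probability over uniformly distributed $\omega$ is at least $1/3$.

The first claim follows because $(N_j)$ can be taken inside any infinite set. The second follows from Fatou's lemma for the upper limit. ∎

**Remark 4.** Replace $c$ at scale $j$ by numbers $c_j\le c$ that tend to $0$ arbitrarily slowly. The marginals then satisfy (1.3) itself, with $c_A=0$, and the error bound becomes $c_j\psi_{N_j}/10$. So, even under (1.3), no estimator has an error $O_{\mathbf P}(\varepsilon_N)$ for every sequence if $\varepsilon_N=o(\psi_N)$.

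*Proof of Theorem 3.2.* Take expectations in (4.4) and use Proposition 2.2. This gives (3.1), and hence (i) ⇒ (ii). Under (ii), $\hat\sigma_N(B)\to b$ in probability, so (iii) holds with $\hat b_N=\hat\sigma_N(B)$ and $\tau^2=b(1-b)$.

The remaining implication is a bias–variance argument in the spirit of Low [17]. Suppose that (iii) holds and that $\sqrt n\,\psi_N\ge\varepsilon>0$ for infinitely many $N$. Build the family $(\mathbf P_\omega)$ with the $N_j$ among these $N$, and with $(\lambda_j)$ taking every positive integer value infinitely often. Put

$$F_j(\omega,x)=\mathbf P_\omega\big\{\sqrt{n_{N_j}}\,(\hat b_{N_j}-b(\omega))\le x\big\}.$$

By (iii), $F_j(\omega,x)\to\Phi(x/\tau(\omega))$ for every $\omega$ and $x$. In particular, $\tau$ is measurable.

Fix an integer $\lambda\ge1$ and let $x_\lambda=c\varepsilon\lambda^{-\zeta}/5$. Apply (4.8) and (4.9) to the event $\{\hat b_{N_j}\le b(\omega^0)\}$. Along the indices with $\lambda_j=\lambda$, uniformly in $\omega$,

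$$F_j(\omega^0,0)-F_j(\omega^1,-x_\lambda)\le c\lambda^{-1/2-\zeta}+o(1).$$

Integrate over uniformly distributed $\omega$. The two terms on the left become

$$2\int(1-\omega_j)F_j(\omega,0)\,d\omega\qquad\text{and}\qquad 2\int\omega_jF_j(\omega,-x_\lambda)\,d\omega.$$

By dominated convergence we may replace $F_j$ by its limit, with an error $o(1)$. The functions $2\omega_j-1$ are orthonormal, so they tend weakly to $0$. Therefore

$$\int\Big(\frac12-\Phi\big(-x_\lambda/\tau(\omega)\big)\Big)\,d\omega\le c\lambda^{-1/2-\zeta}.$$

Divide by $x_\lambda$ and let $\lambda\to\infty$. Fatou's lemma gives $\int\tau(\omega)^{-1}d\omega\le0$, which is impossible. ∎

*Proof of Theorem 3.1.* Let $\sigma'$ be $m$ times the proportion of observations with norm above $m^{1/\alpha}$. Since $mG(m^{1/\alpha})=\sigma(S)+O(m^{-\zeta})$, Lemma 2.1 gives $\mathbf E|\sigma'-\sigma(S)|=O(\psi_N)=o(n^{-1/2})$.

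Given the sample, $n\hat\pi$ is binomial with success probability $\pi'=(1-\sigma'/m)^m$, which tends to $e^{-\sigma(S)}$ in probability. The map $x\mapsto m(1-x^{1/m})$ sends $\pi'$ to $\sigma'$. Its derivative tends to $-1/x$ locally uniformly on $(0,1)$. The binomial central limit theorem and the mean value theorem now give the first claim.

For the converse, replace $\xi_t$ by $\xi_t\mathbf 1_B(\Theta_t)$ in the family $(\mathbf P_\omega)$. Condition (1.4) is preserved. The tail of the norm becomes $H(x^{-\alpha})=b(\omega)x^{-\alpha}+O(x^{-\beta})$. An estimator of the total mass thus yields an estimator of $b(\omega)$, and the preceding proof applies. ∎

The proof of Theorem 3.3 needs one more lemma. For the sequences $X_t=\mathbf 1\{U_t\le u\}$ and $X_t=\mathbf 1\{U_t\le u,\Theta_t\in B\}$, form the batch sums $Y_j$ as in Section 3. Let $v(u)$ be the sum of the two resulting numbers $v_X=(J\operatorname{Var}Y_1)^{1/2}$. From now on $N$ is large enough that $\mathcal M\ne\emptyset$.

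**Lemma 4.1.** *For every sequence in $\mathcal P(a)$ and $0<u<1$,*

$$\mathbf E|\hat F(u)-u|+\mathbf E|\hat H(u)-H(u)|\le K(v(u)+\eta), \tag{4.10}$$

$$\mathbf E|\hat v(u)-v(u)|\le K\big(\eta\,(v(u)+\eta)\big)^{1/2}. \tag{4.11}$$

*On $\mathcal P(a')$ we also have $v(u)\le K(D'_N(u)+\eta)$, where $D_N'$ is defined by (1.6) for $a'$.*

*Proof.* Let $X$ be either of the two sequences, and put $\tilde Y_j=Y_j-\mathbf EY_j$. We have $0\le Y_j\le q/N\le\eta$ and $a_q\le\eta$. Apply (4.3) and (4.1), with $\mathcal G_j=\mathcal F_{jq}$, first to $\tilde Y_j$ and then to $\tilde Y_j^2-\mathbf E\tilde Y_j^2$. This gives

$$\mathbf E\Big|\sum_j\tilde Y_j\Big|\le\sqrt3\,v_X+2\eta,\qquad \mathbf E\Big|\sum_j\tilde Y_j^2-v_X^2\Big|\le\sqrt3\,\eta v_X+2\eta^2. \tag{4.12}$$

Fewer than $q$ times lie outside the batches, so the first bound proves (4.10).

Next, $\mathsf s(X)$ differs from $(\sum_j\tilde Y_j^2)^{1/2}$ by at most $J^{-1/2}|\sum_j\tilde Y_j|$. We have $1/J\le2\eta$ and $v_X\le1$. Also $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$. Hence (4.12) yields

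$$\mathbf E|\mathsf s(X)-v_X|\le K\big(\eta\,(v_X+\eta)\big)^{1/2}.$$

Replacing $\mathbf 1\{U_t\le u\}$ by the rank indicator $X_t^u$ changes at most $N|\hat F(u)-u|+1$ terms. The vector $(Y_j)$ therefore changes by at most $|\hat F(u)-u|+\eta$ in the $\ell^1$ norm, and by at most $\eta$ in the $\ell^\infty$ norm. So $\mathsf s(X)$ changes by at most $(\eta(|\hat F(u)-u|+\eta))^{1/2}$. Together with (4.10) and Jensen's inequality, this proves (4.11).

Finally, on $\mathcal P(a')$ and for any $q'\ge1$,

$$v_X^2\le\frac2N\sum_{k<q}|\operatorname{Cov}(X_0,X_k)|\le\frac2N\sum_{k<q'}u\wedge a'_k+2\eta\,a'_{q'}.$$

Take square roots, use $2\eta a'_{q'}\le(\eta+a'_{q'})^2$, and take the infimum over $q'$. ∎

*Proof of Theorem 3.3.* Write $\varphi=\varphi_N$ and $u_*=\eta^{1/(1+\zeta)}$, so that $\varphi=u_*^\zeta=\eta/u_*$. Let $\ell$ be the first index with $a_\ell\le\eta/2$. The definition of $\eta$ gives

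$$\ell\ge N\eta/2,\qquad a_k>\eta/2\ \text{ for }k<\ell. \tag{4.13}$$

Treating $q<\ell$ and $q\ge\ell$ separately in (1.6), we find $D_N(u_*)\ge D_N(\eta)\ge\eta/2$. By (2.1), $mD_N(1/m)\ge\varphi/2$ for $m\ge1/u_*$. For smaller $m$ we have $m^{-\zeta}\ge\varphi$. Thus $\varphi\le2\psi_N$.

**Part (a).** Put $e_m=\int g_mv$. Define $\rho(m)$ like $\hat\rho(m)$, with $e_l$ in place of $\hat e_l$, and let $\rho^*=\min_{\mathcal M}\rho$. For $m\in\mathcal M$ we have $m\eta\le\varphi\le m^{-\zeta}$. Lemma 4.1 and the Cauchy–Schwarz inequality give

$$\mathbf EZ_m\le K(e_m+m\eta),\qquad \mathbf E|\hat e_m-e_m|\le K\big(m\eta\,(e_m+\varphi)\big)^{1/2}.$$

Since $\mathcal M$ is a geometric progression, the variable

$$W=\sum_{l\in\mathcal M}\frac{|\hat e_l-e_l|}{(\varphi\,(e_l+\varphi))^{1/2}}$$

satisfies $\mathbf EW\le K\sum_l(l\eta/\varphi)^{1/2}\le K$.

For $l\le m$ we have $e_l+\varphi\le\rho(m)$, so $|\hat\rho(m)-\rho(m)|\le W(\varphi\rho(m))^{1/2}$. Both $\rho$ and $\hat\rho$ are at least $\varphi$. Hence, on all of $\mathcal M$,

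$$\hat\rho\le(1+W)\rho,\qquad \rho\le(2+W^2)\hat\rho.$$

It follows that

$$\rho^*\le\rho(\hat m)\le(2+W^2)\,\hat\rho(\hat m)\le(2+W^2)(1+W)\,\rho^*. \tag{4.14}$$

For $y>0$, let $m_y$ be the largest $m\in\mathcal M$ with $\rho(m)\le(2+y^2)(1+y)\rho^*$. This number is not random. On $\{W\le y\}$ we have $\hat m\le m_y$, so Proposition 2.2 gives

$$|\bar b_{\hat m}-b|\le C_1\rho(\hat m)+\sum_{l\in\mathcal M,\ l\le m_y}Z_l.$$

The last sum has expectation at most $K\rho(m_y)$, and $\mathbf P\{W>y\}\le K/y$. Together with (4.14), this shows that, uniformly on $\mathcal P(a)$,

$$|\bar b_{\hat m}-b|=O_{\mathbf P}\big(\hat\rho(\hat m)\big),\qquad \hat\rho(\hat m)=O_{\mathbf P}(\rho^*). \tag{4.15}$$

Now let the sequence lie in $\mathcal P(a')$. Let $m'$ attain the minimum defining $\psi_N'$, and let $m$ be the largest element of $\mathcal M$ not exceeding $m'$. Then $m^{-\zeta}\le2^\zeta\max(\psi_N',\varphi)$. Lemma 4.1 and Jensen's inequality give $e_l\le Kl(D_N'(1/l)+\eta)$. Summing over $l\le m$ with the help of (2.1), we obtain

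$$\rho^*\le\rho(m)\le K(\psi'_N+\varphi).$$

Since $\hat n^{-1/2}\le\kappa_N\hat\rho(\hat m)$, this proves the stated rate.

The case $a'=a$ gives $\hat n^{-1/2}=O_{\mathbf P}(\kappa_N\psi_N)=o_{\mathbf P}(1)$. By (4.15),
$$\sqrt{\hat n}\,|\bar b_{\hat m}-b|=O_{\mathbf P}(\kappa_N^{-1}+\psi_N)=o_{\mathbf P}(1).$$
Both bounds are uniform on $\mathcal P(a)$, so (4.4) gives the uniform normal limit.

**Part (b).** We construct a dependent sequence that imitates an independent one, and then use the coverage argument of Low [18].

Under the law $Q_0$, let $R$ be standard Pareto with index $\alpha$, and let $\Theta$ be independent of $R$ and uniform on $\{e_+,e_-\}$. Let $Q$ be $Q_0$ conditioned on $\{R>u_*^{-1/\alpha},\ \Theta=e_+\}$, an event of probability $u_*/2$. Put

$$w=1-e^{-c\eta}\in[c\eta/2,\ c\eta],\qquad Q_1=\frac{Q_0-wQ}{1-w}.$$

Since $w\le u_*/2$, $Q_1$ is a probability law. It gives mass at least $u_*/2$ to $\{R>u_*^{-1/\alpha}\}$. On this set the conditional probability of $e_+$ given $R$ is $b'=(u_*/2-w)/(u_*-w)$, and elsewhere it is $1/2$. We have

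$$\frac{c\varphi}4\le\frac12-b'=\frac w{2(u_*-w)}\le c\varphi.$$

So under $Q_1$ we have $b=b'$ and
$$|H(u)-b'u|\le c\varphi u\,\mathbf 1\{u>u_*/2\}\le u^{1+\zeta}.$$
The i.i.d. sequence with law $Q_1$ therefore belongs to $\mathcal P(a')$.

Next take episodes of one type and of the single length $\ell$, with weight $c\eta$. Given the episodes, draw the $\xi_t$ independently, from $Q$ at covered times and from $Q_1$ at the others. A time is covered with probability $w$, so the marginal law is $Q_0$ and $b=1/2$. By (4.13), condition (4.5) holds. This sequence thus belongs to $\mathcal P(a)$.

Again by (4.13), the mean number of episodes meeting $\{1,\dots,N\}$ is at most $c\eta(N+\ell)/\ell\le3c<1/5$. The laws of the two samples are therefore within $1/5$ in total variation.

For large $N$, we have $\mathbf P\{|\hat b_N-b|>3\hat s_N\}\le0.01$ throughout $\mathcal P(a)$. For the i.i.d. sequence just constructed, the interval $\hat b_N\pm3\hat s_N$ then contains both $b'$ and $1/2$ with probability at least $3/4$. On that event $\hat s_N\ge c\varphi/24$.

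By Theorem 2.4 applied to $a'$, there is also a sequence in $\mathcal P(a')$ for which $\hat s_N\ge c_0\psi'_N/3$ with probability at least $1/4$. Use the first sequence if $\varphi\ge\psi'_N$, and the second otherwise. ∎

**Remark 5.** The same pair shows that the knowledge of $\zeta$ cannot be removed from Theorem 2.3(b). The marginal $Q_0$ satisfies (1.5) for every exponent. Let $a_k=k^{-p}$ with $p<1$, and let $\zeta'>\zeta$. The optimal error for independent data with exponent $\zeta$ is $o(\varphi_N)$. So is the optimal error for the profile $a$ with exponent $\zeta'$. No single estimator attains both.
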